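# A Short Proof of the Weak Oracle Property for $L_1$-Regularized Gaussian BEKK Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yao, Zou and Xing (2024) state that, under an irrepresentable condition and conditions on the penalty and the signal, the $L_1$-penalized likelihood of a Gaussian BEKK model has a sparse and consistent local maximizer. We give a short, self-contained proof for their whole range of growth exponents. It combines a change of variables with Markov's inequality for a likelihood ratio, and uses no fixed-point theorem, martingale moment inequality or third derivative. The original argument also relies on regularity that its theorem does not list, and we make this explicit. For a fixed model we need a lower bound on the information in the nonzero coordinates. For models that change with the sample size we also need uniform stability bounds and a tail condition weaker than bounded fourth moments. An example shows that the information bound cannot be omitted.

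**Keywords:** BEKK representation; irrepresentable condition; likelihood ratio; multivariate GARCH; sparsity

## 1. Introduction

The BEKK model of Engle and Kroner (1995) describes the conditional covariance matrix of $n$ asset returns with a number of parameters of order $n^2$. When most of these vanish, it is natural to penalize the likelihood by the $L_1$ norm. Yao, Zou and Xing (2024), hereafter YZX, studied the resulting penalized quasi-maximum likelihood (PQML) estimator. Their Theorem 1 asserts that some local maximizer recovers the zero coefficients and estimates the others at rate $T^{-\gamma}\log T$, where $T$ is the sample size.

Their proof has many components. Recursive derivative bounds, sixteenth moments of the returns and a Marcinkiewicz–Zygmund inequality control the score. Third-derivative bounds imported from Comte and Lieberman (2003) control the Hessian. Miranda's theorem then solves the first-order equations, and a second expansion and an optimality lemma show that the solution is a local maximizer.

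In this paper, we reduce the theorem to two facts: the score is small at the true parameter, and the likelihood drops on a small sphere around it. The reduction uses the active part of the score as a coordinate system. In these coordinates, the irrepresentable condition says that the inactive part of the score is a contraction, and there is no remainder to estimate. Both facts then follow from one likelihood-ratio inequality. The BEKK recursion enters through a single bound on a polynomial square root of the covariance matrix. No lemma or proposition of YZX, and no asymptotic theory for GARCH estimators, is used.

We keep the conclusions and exponent ranges of YZX and allow any fixed lag orders. Their list of hypotheses, however, has to be completed. Their proof uses a lower bound on the penalty level, and it treats stability, moment and curvature constants as independent of $T$. We state what we need in Conditions 3 and 4. Proposition 1 compares this with what YZX use, and Proposition 2 shows that the theorem fails without the information bound. A reader who prefers to grant the likelihood properties in their Proposition 4 needs only our Lemma 1 and the few lines of Remark 1.

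Section 2 reviews earlier work. Section 3 sets out the model and the conditions, Section 4 states the results, and Section 5 concludes. The proofs are in Appendix A.

## 2. Literature Review

The irrepresentable condition comes from the linear LASSO (Zhao and Yu 2006). YZX take their conditions on the penalty from Fan and Lv (2011) and Uematsu (2015). Solving the problem on the true support and then checking the other scores is the primal–dual witness method of Wainwright (2009). It was extended to general convex losses by Lee et al. (2015) and Li et al. (2015), and to nonconvex problems by Loh and Wainwright (2017). The general theorems of Lee et al. and Li et al. assume a Lipschitz or third-order condition on the Hessian. An adaptation to the BEKK likelihood would have to verify that condition, which is the step we avoid.

The closest precedent for Lemma 1 is Huang and Zhang (2012). For convex losses, they impose the irrepresentable condition on a neighborhood and differentiate the optimality equations along an artificial path. Lemma 1 recasts that idea as a change of variables, and derives local concavity instead of assuming it. Comparing the criterion on a sphere with its value at the center is classical; see Fan and Li (2001). So is bounding the square root of a likelihood ratio on a net; see Le Cam (1973) and Wong and Shen (1995).

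In fixed dimension, asymptotic normality for BEKK estimators is usually proved under sixth or higher moments of the returns (Comte and Lieberman 2003). Avarucci et al. (2013) examine why moment conditions arise. Our contribution is to combine the devices above with a factorization of the BEKK recursion, so that this higher-order theory becomes unnecessary for support recovery.

## 3. The BEKK Model with an $L_1$ Penalty

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The maximum norm and the operator norm it induces are both $\|\cdot\|_\infty$. The symbol $\preceq$ is the semidefinite order, $\partial_u$ is the derivative in direction $u$, and $x_+=\max(x,0)$. The relation $x\lesssim y$ means that $x$ is at most $y$ times a nonrandom constant independent of $t$, $T$ and the parameter. We abbreviate "with probability tending to one" to w.h.p.

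### 3.1. The BEKK Representation

Let $\epsilon_t\sim N(0,I_n)$ be independent of the past $\mathcal F_{t-1}$, and let

$$
r_t=\Sigma_t^{1/2}\epsilon_t,\qquad
\Sigma_t=C'C+\sum_{i=1}^aA_ir_{t-i}r_{t-i}'A_i'+\sum_{i=1}^bB_i\Sigma_{t-i}B_i',
\tag{1}
$$

with $C$ triangular. The vector $\theta\in\Theta\subset\mathbb R^p$ lists the free entries of $C$, $A_i$ and $B_i$. The orders $a,b$ are fixed, while $n$ and the true value $\theta^0$ may depend on $T$. Let $U$ be the support of $\theta^0$ and $q=|U|$, and write $\theta=(\theta_U,\theta_{U^c})$.

**Condition 1 (Stationarity).** *At $\theta^0$, the matrix $C$ is nonsingular, and the map $Y\mapsto\sum_iA_iYA_i'+\sum_iB_iYB_i'$ on symmetric matrices has spectral radius less than one.*

Under this condition, (1) has a strictly stationary solution with $E\|r_t\|^2<\infty$ (Boussama et al. 2011, Theorem 2.4). The data come from this solution.

### 3.2. Likelihood Function

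For $t\ge1$, let $\Sigma_t(\theta)$ be given by the recursion in (1) with parameter $\theta$, started from the presample values $r_s,\Sigma_s$, $s\le0$. Thus $\Sigma_t(\theta^0)=\Sigma_t$, as in YZX. Put

$$
L_T(\theta)=\frac1{2T}\sum_{t=1}^Tl_t(\theta),\qquad
l_t(\theta)=-\log\det\Sigma_t(\theta)-r_t'\Sigma_t(\theta)^{-1}r_t,
$$

and let $S$ and $H$ be the gradient and Hessian of $L_T$. The relative change in covariance and its linear part are

$$
D_t(u)=\Sigma_t^{-1/2}\,\Sigma_t(\theta^0+u)\,\Sigma_t^{-1/2}-I,\qquad
M_t(u)=\Sigma_t^{-1/2}\,\partial_u\Sigma_t(\theta^0)\,\Sigma_t^{-1/2}.
$$

Both are $\mathcal F_{t-1}$-measurable. The score and the average conditional Fisher information $J$ are given by

$$
u'S(\theta^0)=\frac1{2T}\sum_{t=1}^T\big[\epsilon_t'M_t(u)\epsilon_t-\operatorname{Tr}M_t(u)\big],\qquad
u'Ju=\frac1{2T}\sum_{t=1}^T\|M_t(u)\|_F^2.
\tag{2}
$$

### 3.3. Penalized Quasi-Likelihood

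The criterion is $Q_T(\theta)=L_T(\theta)-\lambda\|\theta\|_1$. As in YZX, $p=O(T^\delta)$ and $q=O(T^{\delta_0})$, where

$$
0<\gamma\le\tfrac12,\quad
0<\delta_0<\min\{\tfrac23(1-2\gamma),\gamma\},\quad
\delta_0+\gamma<\alpha<\tfrac12-\tfrac{\delta_0}4,\quad
\delta_0<\delta<4(\tfrac12-\alpha).
\tag{3}
$$

**Condition 2 (Irrepresentability).** *There is a constant $c\in(0,1)$ for which the following holds w.h.p. Every $\theta=(x,0)$ with $\|x-\theta_U^0\|\le T^{-\gamma}$ belongs to $\Theta$, has $H_{UU}(\theta)$ invertible, and satisfies*

$$
\|H_{U^cU}(\theta)H_{UU}(\theta)^{-1}\|_\infty\le c.
\tag{4}
$$

YZX require more. Their bound holds almost surely, with the two factors evaluated at any two points of a neighborhood, and they apply it on the larger set $\|x-\theta^0_U\|_\infty\le T^{-\gamma}\log T$.

**Condition 3 (Penalty and signal).** *We have $\lambda\asymp T^{-\alpha}$ and, for large $T$, $\frac12\min_{j\in U}|\theta_j^0|\ge T^{-\gamma}\log T$.*

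YZX write $\lambda$ with an $O$ symbol and use the matching lower bound in their (A6). Their other requirement, $\lambda=o(q^{-1/2}T^{-\gamma}\log T)$, follows from (3).

### 3.4. Uniformity in the Sample Size

For a word $w=(i_1,\dots,i_k)$ in the letters $1,\dots,b$, put $B_w=B_{i_1}\cdots B_{i_k}$, with $B_\emptyset=I$. Let $V=\sum_wB_w'B_w$, evaluated at $\theta^0$. When $b=1$, this is $\sum_{k\ge0}(B^k)'B^k$.

**Condition 4 (Uniform regularity).** *There are constants $K\ge1$ and $\kappa>0$ such that, at $\theta^0$:*

*(i) $\|C^{-1}\|$, $\|A_i\|$, $\|V\|$ and $E\|r_t\|^2/n$ are at most $K$;*

*(ii) $E(\|r_t\|^2-q^2\log T)_+\to0$;*

*(iii) $\lambda_{\min}(J_{UU})\ge\kappa$ w.h.p.*

Each part has a counterpart in YZX. Their Appendices A.1 and A.2 use bounds on $\|\Sigma_t^{-1}\|$ and on the coefficient matrices, geometric decay of the recursion, and sixteen moments of $r_t$. Those moments are an additional assumption, since a Gaussian ARCH(1) process with $1/\sqrt3\le A^2<1$ satisfies Condition 1 and has no fourth moment. YZX also use a lower bound on $-H_{UU}(\theta^0)$, taken from the fixed-dimensional theory. The next two propositions explain Condition 4. Neither is used in the proof of the theorem.

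**Proposition 1.** *Assume Condition 1 and (3).*

*(a) Condition 4(i) holds if $\|C^{-1}\|$ and $E\|r_t\|^2$ are bounded, and in particular if the model does not depend on $T$.*

*(b) Suppose that the model does not depend on $T$, or that Condition 4(i) holds and $\max_iEr_{t,i}^4$ is bounded. Then Condition 4(ii) holds and $\|H_{UU}(\theta^0)+J_{UU}\|=o_p(1)$. Hence Condition 4(iii) is equivalent, up to the value of $\kappa$, to the same bound for $-H_{UU}(\theta^0)$.*

**Proposition 2.** *There is a sequence of models satisfying (3), Conditions 1–3 and Condition 4(i),(ii) for which, w.h.p., $Q_T$ has no local maximizer with $\theta_{U^c}=0$ within distance $T^{-\gamma}\log^2T$ of $\theta^0$.*

## 4. Sparsity and Consistency of the PQML Estimator

The proof rests on three lemmas. The first is deterministic.

**Lemma 1.** *Let $0<R<\min_{j\in U}|\theta_j^0|$ and $\mathcal B=\{x:\|x-\theta_U^0\|\le R\}$, and let $L_T$ be $C^2$ near $\mathcal B\times\{0\}$. Suppose that:*

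*(a) $H_{UU}$ is invertible and (4) holds on $\mathcal B\times\{0\}$, with $c<1$;*

*(b) $\|S(\theta^0)\|_\infty<(1-c)\lambda/2$;*

*(c) $L_T(x,0)<L_T(\theta^0)-\lambda\|x-\theta_U^0\|_1$ for all $x\in\partial\mathcal B$.*

*Then $Q_T$ has a strict local maximizer $(\hat x,0)$ in $\mathbb R^p$ with $\hat x\in\mathcal B$.*

The second lemma contains all that we need from the BEKK recursion.

**Lemma 2.** *Under Conditions 1 and 4(i), there are $\eta,\rho\in(0,1)$, independent of $T$, with the following property. Put*

$$
W_t=n+(1-\rho)\sum_{h\ge0}\rho^h\big(\|r_{t-1-h}\|^2+\operatorname{Tr}\Sigma_{t-1-h}\big),
$$

*so that $EW_t\lesssim n$. Then, for $t\ge1$ and $\|u\|\le\eta$,*

$$
\|M_t(u)\|_F^2\lesssim W_t\|u\|^2,\qquad
\|D_t(u)-M_t(u)\|_F\lesssim W_t\|u\|^2,\qquad
\|\nabla l_t(\theta^0+u)\|\lesssim W_tW_{t+1}.
\tag{5}
$$

By linearity, the first bound holds for every $u$. The third lemma yields both (b) and (c).

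**Lemma 3.** *Consider $N$ sequences $(G_t)_{t\le T}$ of symmetric $\mathcal F_{t-1}$-measurable matrices with $I-G_t$ positive definite. With probability at least $1-1/T$, all of them satisfy*

$$
\sum_{t=1}^T\big[\epsilon_t'G_t\epsilon_t+\log\det(I-G_t)\big]\le2\log(NT).
$$

**Theorem 1 ($L_1$-PQML estimator).** *In the Gaussian model (1), let $p=O(T^\delta)$ and $q=O(T^{\delta_0})$ with exponents satisfying (3), and assume Conditions 1–4. Then, w.h.p., $Q_T$ has a strict local maximizer $\hat\theta$ such that:*

*(i) (Sparsity) $\hat\theta_{U^c}=0$ and $\operatorname{sign}(\hat\theta_U)=\operatorname{sign}(\theta^0_U)$;*

*(ii) (Rate of convergence) $\|\hat\theta_U-\theta_U^0\|\le20\sqrt q\,\lambda/\kappa=o(T^{-\gamma})$.*

*In particular, $\|\hat\theta_U-\theta_U^0\|_\infty=O_p(T^{-\gamma}\log T)$.*

**Remark 1.** Condition 4 may be replaced by the properties asserted in Proposition 4 of YZX, read uniformly in $T$:

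- $\max_jE|\sqrt T S_j(\theta^0)|^4=O(1)$;
- $-H_{UU}(\theta^0)\succeq\kappa I$ w.h.p.;
- $H_{UU}$ has Lipschitz constant $K_T=O_p(1)$ on the ball of Condition 2.

Lemma 1 with $R=20\sqrt q\lambda/\kappa$ is then the whole proof. By Markov's inequality, (b) fails with probability $O(pT^{-2}\lambda^{-4})=o(1)$, and likewise $\|S(\theta^0)\|_\infty=o_p(\lambda)$. On $\partial\mathcal B$, Taylor's formula gives

$$
L_T(x,0)-L_T(\theta^0)\le\sqrt q\,\|S(\theta^0)\|_\infty R-\tfrac\kappa2R^2+K_TR^3=-\big(\tfrac\kappa2+o_p(1)\big)R^2 .
$$

Since $\lambda\|x-\theta_U^0\|_1\le\kappa R^2/20$, this proves (c). Even $K_T=O_p(q^{3/2})$ suffices, because $q^2\lambda\to0$.

## 5. Discussion and Concluding Remarks

Condition 2 already contains the second-order information needed for support recovery. What remains is to locate the maximizer, and values of the likelihood suffice for that. For a fixed model with the information bound, the theorem therefore needs no moments beyond the finite variance that Condition 1 provides.

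Lemma 3 uses the Gaussian innovations that YZX also assume, whereas Remark 1 applies to any smooth criterion. We do not claim that Condition 4(i),(ii) is the weakest possible for growing models. Finally, the diagonal of $C$ lies in the support, so $n\le q$. Neither Theorem 1 nor the theorem of YZX therefore covers more assets than observations.

## Appendix A. Proofs of the Lemmas, the Theorem and the Propositions

### Appendix A.1. Proof of Lemma 1

Put $f(x)=L_T(x,0)$, and let $y$ belong to the cube $\mathcal C=[-\lambda,\lambda]^q$. By (c), the function $f(x)-y'x$ is smaller on $\partial\mathcal B$ than at the center. It thus attains its maximum over $\mathcal B$ at an interior point $x(y)$, where $\nabla f=y$ and $\nabla^2f\preceq0$.

The Hessian $\nabla^2f=H_{UU}$ is continuous and invertible on the connected set $\mathcal B$, so it is negative definite throughout. Hence $f$ is strictly concave, $x(y)$ is the only solution of $\nabla f=y$ in $\mathcal B$, and $x(\cdot)$ is $C^1$ by the inverse function theorem.

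The map $y\mapsto S_{U^c}(x(y),0)$ has Jacobian $H_{U^cU}H_{UU}^{-1}$. By (a), it is $c$-Lipschitz on $\mathcal C$ in the maximum norm. Compare its values at $y^0=S_U(\theta^0)\in\mathcal C$, where $x(y^0)=\theta_U^0$, and at $\hat y=\lambda\operatorname{sign}(\theta_U^0)$. With $\hat x=x(\hat y)$, (b) gives

$$
\|S_{U^c}(\hat x,0)\|_\infty\le\|S_{U^c}(\theta^0)\|_\infty+c\,(\lambda+\|y^0\|_\infty)<\lambda .
$$

This strict inequality persists on a ball around $(\hat x,0)$. On that ball, $Q_T(x,z)<Q_T(x,0)$ whenever $z\ne0$. Moreover, signs are constant on $\mathcal B$, so $Q_T(x,0)=f(x)-\hat y'x$ there, and its unique maximizer is $\hat x$. □

### Appendix A.2. Proof of Lemma 2

Set $X_s=Z_s=\Sigma_s^{1/2}$ for $s\le0$. For $t\ge1$, define the block rows

$$
Z_t=[\,C',\ A_1r_{t-1},\dots,A_ar_{t-a}\,],\qquad
X_t=[\,Z_t,\ B_1X_{t-1},\dots,B_bX_{t-b}\,].
$$

Then $\Sigma_t(\theta)=X_tX_t'$, and $X_t$ is a polynomial in $\theta$. We bound it for complex $\theta$.

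At $\theta^0$ we have $\sum_iB_i'VB_i=V-I$ and $I\preceq V\preceq KI$, so $\|B_i\|^2\le K$. Choose $\rho\in(0,1)$ with $\rho^b\ge1-1/(2K)$. For a small $\eta$ depending only on $K$ and $b$, every complex $\theta$ with $\|\theta-\theta^0\|\le2\eta$ satisfies

$$
\|C^{-1}\|\le2K,\qquad \sum_iB_i^*VB_i\preceq V-\tfrac12I\preceq\rho^bV .
$$

By iteration, the sum of $\|B_wZ\|_F^2$ over words of length $k$ is at most $K\rho^{bk}\|Z\|_F^2$, for any matrix $Z$.

The blocks of $X_t$ are $B_wZ_{t-h}$, where $h$ is the sum of the letters of $w$. Each word occurs at most once and has length at least $h/b$. Also, $\|Z_s\|_F^2\lesssim n+\sum_{i\le a}\|r_{s-i}\|^2$ for $s\ge1$, because $\|C\|_F^2\le E\|r_t\|^2\le Kn$ at $\theta^0$. Therefore

$$
\|X_t\|_F^2\lesssim\sum_{h\ge0}\rho^h\|Z_{t-h}\|_F^2\lesssim W_t .
$$

Now let $\theta$ be real with $\|\theta-\theta^0\|\le\eta$, and let $v$ be a real unit vector. Cauchy's estimate on a disc of radius $\eta$, followed by the product rule, gives

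$$
\|\partial_v^kX_t\|_F\lesssim W_t^{1/2},\qquad
\|\partial_v^k\Sigma_t(\theta)\|_F\lesssim W_t\qquad(k=1,2).
\tag{A1}
$$

Furthermore, $\|\Sigma_t(\theta)^{-1}\|\le\|C^{-1}\|^2\le4K^2$.

At $\theta^0$ we have $\|\Sigma_t^{-1/2}X_t\|=1$, so $\|M_t(v)\|_F\le2\|\Sigma_t^{-1/2}\partial_vX_t\|_F\lesssim W_t^{1/2}$. This is the first bound in (5). The second follows from Taylor's formula and (A1). For the third, write $\Sigma=\Sigma_t(\theta)$ and note that

$$
|\partial_vl_t(\theta)|=\big|\operatorname{Tr}\big[(\Sigma^{-1}r_tr_t'\Sigma^{-1}-\Sigma^{-1})\,\partial_v\Sigma\big]\big|
\lesssim(\|r_t\|^2+\sqrt n)\,W_t\lesssim W_{t+1}W_t.\qquad\square
$$

### Appendix A.3. Proof of Lemma 3

Since $E[\exp(\epsilon_t'G_t\epsilon_t/2)\mid\mathcal F_{t-1}]=\det(I-G_t)^{-1/2}$, the exponential of half the sum has mean one. Apply Markov's inequality and a union bound. □

### Appendix A.4. Proof of Theorem 1

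We have $n\le q$, because $C$ is triangular and nonsingular, and $n^2\le2p$. By (3), $2\delta_0<\delta_0+\gamma<\alpha<\frac12-\frac\delta4$. With $R=20\sqrt q\lambda/\kappa$, it follows that

$$
R=o(T^{-\gamma}),\qquad q=o(T^{1/4}),\qquad q^4\lambda^2\log T\to0,\qquad \sqrt{n/T}\,\log^2T=o(\lambda).
\tag{A2}
$$

For large $T$, the radius $R$ is thus smaller than $\eta$, $T^{-\gamma}$ and $\min_{j\in U}|\theta_j^0|$. Condition 2 gives hypothesis (a) of Lemma 1. The theorem follows once (b) and (c) are shown to hold w.h.p.

*The score is small.* Let $\zeta=1/(\sqrt{nT}\log T)$, and let $e_j$ be the coordinate vectors. By (5),

$$
\max_j\ \zeta^2\sum_t\|M_t(e_j)\|_F^2\lesssim\zeta^2\sum_tW_t=o_p(1),
$$

so the left side is at most $1/4$ w.h.p. Apply Lemma 3 to the $2p$ sequences $G_t=\pm\zeta M_t(e_j)$, replacing $G_t$ by $0$ whenever $\|G_t\|>1/2$. W.h.p. no replacement occurs. Using (2) and $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, we obtain w.h.p.

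$$
2T\zeta\,\|S(\theta^0)\|_\infty\le2\log(2pT)+\tfrac14 .
$$

Hence $\|S(\theta^0)\|_\infty\lesssim\sqrt{n/T}\log^2T=o(\lambda)$, which proves (b).

*The likelihood drops on the sphere.* Let $u$ be supported on $U$ with $\|u\|=R$. Let $\mu_1,\dots,\mu_n>-1$ be the eigenvalues of $D_t=D_t(u)$, and take $G_t=\frac12[I-(I+D_t)^{-1}]$. Then $I-G_t$ is positive definite, and

$$
\begin{aligned}
l_t(\theta^0+u)-l_t(\theta^0)&=2\epsilon_t'G_t\epsilon_t-\log\det(I+D_t)\\
&=2\big[\epsilon_t'G_t\epsilon_t+\log\det(I-G_t)\big]+\sum_i\log\Big(1-\frac{\mu_i^2}{(2+\mu_i)^2}\Big).
\end{aligned}
\tag{A3}
$$

The last sum is at most $-\|D_t\|_F^2/(2+\|D_t\|_F)^2\le-\frac19\min(1,\|D_t\|_F^2)$. For a constant $K_1$, we also have

$$
\min(1,\|D_t\|_F^2)\ge\tfrac12\|M_t(u)\|_F^2-K_1R^2\xi_t,\qquad \xi_t=\min(W_t,R^2W_t^2).
\tag{A4}
$$

To see this, suppose first that $R^2W_t$ is below a sufficiently small constant. Then $\|D_t\|_F\le1$ by (5), and (A4) follows from (5) and $\|D_t\|_F^2\ge\frac12\|M_t(u)\|_F^2-\|D_t-M_t(u)\|_F^2$. Otherwise $W_t\lesssim\xi_t$, and the first bound in (5) makes the right side of (A4) nonpositive for large $K_1$.

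Take a $T^{-3}$-net of the sphere of such $u$, with $N\le(3T^3)^q$ points. Sum (A3) over $t$, and use Lemma 3, (A4), (2) and Condition 4(iii). W.h.p., every $u$ in the net satisfies

$$
L_T(\theta^0+u)-L_T(\theta^0)\le-\frac\kappa{18}R^2+\frac{K_1R^2}T\sum_t\xi_t+\frac{2\log(NT)}T .
\tag{A5}
$$

The last term is $O(q\log T/T)=o(R^2)$.

For the middle term, put $\tau=q^2\log T\ge n$. Separating the cases $W_t\le6\tau$ and $W_t>6\tau$ gives $\xi_t\le6\tau R^2W_t+2(W_t-3\tau)_+$. Since $\operatorname{Tr}\Sigma_s=E(\|r_s\|^2\mid\mathcal F_{s-1})$, Jensen's inequality gives $E(W_t-3\tau)_+\le2E(\|r_t\|^2-\tau)_+$. By (A2) and Condition 4(ii),

$$
E\xi_t\lesssim q^4\lambda^2\log T+E(\|r_t\|^2-\tau)_+\to0 .
$$

The middle term in (A5) is therefore $o_p(R^2)$.

Finally, by (5), the Lipschitz constant of $L_T$ on $\|\theta-\theta^0\|\le\eta$ is $\lesssim T^{-1}(\sum_{t=1}^{T+1}W_t)^2=O_p(n^2T)$. Passing from the net to the sphere costs $O_p(n^2/T^2)=o_p(R^2)$. Thus, uniformly on the sphere,

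$$
L_T(\theta^0+u)-L_T(\theta^0)\le-\big(\tfrac\kappa{18}+o_p(1)\big)R^2 .
$$

Since $\lambda\|u\|_1\le\lambda\sqrt qR=\kappa R^2/20$, this proves (c) and completes the proof of the theorem. □

### Appendix A.5. Proof of Proposition 1

(a) Let $\bar\Sigma=Er_tr_t'$. Taking expectations in (1) and iterating gives $\bar\Sigma\succeq\sum_wB_wC'CB_w'$ and $\bar\Sigma\succeq A_iC'CA_i'$. Taking traces shows that $\operatorname{Tr}V$ and $\|A_i\|_F^2$ are at most $\|C^{-1}\|^2E\|r_t\|^2$.

(b) For a fixed model, Condition 4(ii) follows by dominated convergence. Under bounded fourth moments, it follows from $(x-\tau)_+\le x^2/\tau$ and $E\|r_t\|^4\lesssim n^2\le q^2$.

Write $M_j=M_t(e_j)$. Differentiation gives

$$
\partial_j\partial_kl_t(\theta^0)+\operatorname{Tr}(M_jM_k)=\epsilon_t'F\epsilon_t-\operatorname{Tr}F,\qquad
F=\Sigma_t^{-1/2}\,\partial_j\partial_k\Sigma_t(\theta^0)\,\Sigma_t^{-1/2}-M_jM_k-M_kM_j .
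$$

By (5), (A1) and polarization, $\|F\|_F\lesssim W_t$. Each entry of $H(\theta^0)+J$ is thus an average of martingale differences with conditional variances $\lesssim W_t^2$.

Under bounded fourth moments, $EW_t^2\lesssim n^2$, so $E\|H_{UU}(\theta^0)+J_{UU}\|_F^2\lesssim q^2n^2/T\to0$. For a fixed model, the terms with $W_t\le T^{1/4}$ contribute $O(T^{-1/4})$ in $L^2$. The remaining terms contribute $O(E[W_t\mathbf 1\{W_t>T^{1/4}\}])=o(1)$ in $L^1$. □

### Appendix A.6. Proof of Proposition 2

Take $n=a=b=1$, true parameter $(C,A,B)=(1,T^{-0.1},0)$, and

$$
\gamma=0.3,\qquad\alpha=0.35,\qquad\delta_0=0.01,\qquad\delta=0.02,\qquad\lambda=T^{-\alpha}.
$$

Let $\Theta$ be a small fixed neighborhood of $(1,0,0)$. Since $r_t^2=\sum_{k\ge0}A^{2k}\epsilon_t^2\cdots\epsilon_{t-k}^2$, we have $r_t^2-\epsilon_t^2\to0$ in every $L^m$, $m<\infty$. Hence (3) and Conditions 1, 3 and 4(i),(ii) hold.

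On $\{B=0\}$, write $L_T=\ell(C^2,A^2)$, where $\ell(\omega,\phi)$ is the likelihood with conditional variance $\omega+\phi r_{t-1}^2$. Its third derivatives are $O_p(1)$ uniformly on $\omega\ge1/2$, $\phi\ge0$. At the true value,

$$
\nabla\ell=O_p(T^{-1/2}),\qquad
\nabla^2\ell\xrightarrow{P}-\frac12\begin{pmatrix}1&1\\1&3\end{pmatrix}.
$$

Uniformly within distance $\varepsilon=T^{-0.3}\log^2T$ of $\theta^0_U$, it follows that $\nabla\ell=O_p(\varepsilon)=o_p(A^2)$. With $\Delta=\operatorname{diag}(C,A)$,

$$
H_{UU}=4\Delta(\nabla^2\ell)\Delta+2\operatorname{diag}(\nabla\ell)=\Delta\big(4\nabla^2\ell+o_p(1)\big)\Delta,
$$

which is invertible on that ball w.h.p. Also, $H_{U^cU}=0$ on $\{B=0\}$, because $L_T$ is even in $B$. So Condition 2 holds.

A local maximizer in the ball has $A>0$ and must satisfy $\partial L_T/\partial A=\lambda$. However, uniformly on the ball,

$$
\partial L_T/\partial A=2A\,\partial_\phi\ell=O_p(T^{-0.4}\log^2T)=o_p(\lambda).\qquad\square
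$$
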